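\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,pifont,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{standassumption}{Standing Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\mc}{\mathcal}
\newcommand{\op}{\operatorname}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}

\begin{document}

\title{Forward--backward is exactly minimax optimal for stochastic Nash
equilibrium seeking in restricted strongly and strictly monotone games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
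Franci and Grammatico proved that the stochastic forward--backward algorithm
converges almost surely in games whose pseudogradient is strongly or strictly
monotone with respect to the solution only. We determine the exact complexity
of these games. Let $\varphi$ be a convex modulus of restricted monotonicity,
$\ell$ the restricted Lipschitz constant, $\sigma^2$ the variance and $R$ the
initial distance. Over games of arbitrary dimension, the smallest worst-case
mean square error achievable with $K$ samples equals $r_K$, where $r_0=R^2$ and
$r_{k+1}=r_k-\varphi(r_k)^2/(\ell^2r_k+\sigma^2)$. The forward--backward
algorithm attains this value for all $K$ with a single step size sequence, and
no adaptive randomized algorithm improves on it by any amount. We also find the
exact worst case of every other step size sequence and an almost sure rate.
\end{abstract}

\section{Introduction}

At a Nash equilibrium, no agent gains by changing its decision alone
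\cite{nash}. When the costs are expected values, finding such a point is a
stochastic Nash equilibrium problem (SNEP). For convex costs it amounts to a
variational inequality for the pseudogradient of the game \cite{fp}, which the
agents observe only through samples. Hence, besides asking whether an algorithm
converges, one should ask how much accuracy a given number of samples can buy.

The simplest method is the stochastic forward--backward (SFB) algorithm, a
descendant of the Robbins--Monro scheme \cite{rm}. Franci and Grammatico
\cite[Theorems 1 and 2]{fg} showed that it converges almost surely, with one
sample per iteration, even if strong or strict monotonicity and Lipschitz
continuity are \emph{restricted}, that is, hold only with respect to the
solution. Their theorems give no rate.

Several rates are available elsewhere. The mean square error is $\mc O(1/K)$
under strong \cite{rvv} or quasi-strong monotonicity \cite{loizou}. Under growth
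of order $p>2$ and a generalized smoothness condition, \cite{vankov} obtains
exponents arbitrarily close to $1/p$ for an averaged iterate. Rates for general
convex moduli are derived in \cite{neri,pischke}. For convex minimization, the
exact worst case of the stochastic gradient method \cite{grimmer} and of its
proximal version \cite{condat} was found recently; optimality there is among
step size schedules. The closest result to ours is by Guille-Escuret, Goujaud,
Ibrahim and Mitliagkas \cite{guille}. For noise-free gradient fields that are
restricted strongly monotone and restricted Lipschitz, they prove that gradient
descent is exactly optimal among deterministic first-order methods.
Table~\ref{tab} compares these results.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
 & \cite{fg} & \cite{loizou,vankov} & \cite{grimmer,condat} & \cite{guille} & This paper\\
\midrule
Noisy evaluations & \cmark&\cmark&\cmark&\xmark&\cmark\\
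Monotonicity only at the solution & \cmark&\cmark&\xmark&\cmark&\cmark\\
Convergence rate & \xmark&\cmark&\cmark&\cmark&\cmark\\
Exact worst case & \xmark&\xmark&\cmark&\cmark&\cmark\\
Exact optimality among algorithms & \xmark&\xmark&\xmark&\cmark&\cmark\\
\bottomrule
\end{tabular}
\caption{Guarantees for forward--backward type methods.}\label{tab}
\end{table}

We replace the convergence theorems of \cite{fg} with the exact value of the
problem. Our contributions are as follows.
\begin{itemize}
\item For every modulus of restricted strict monotonicity and every step size
sequence, we compute the exact worst-case mean square error of the last SFB
iterate (Theorem~\ref{th_steps}).
\item One step size sequence minimizes this error at all horizons. It yields an
explicit error $r_K$ and an almost sure rate (Theorem~\ref{th_opt}).
\item Our main result is that no algorithm using $K$ samples has worst-case
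error below $r_K$ (Theorem~\ref{th_main}). Thus extrapolation, averaging,
regularization, growing batches and centralization give no worst-case gain, not
even a constant factor.
\item A schedule that uses none of the constants of the game loses, for large
$K$, only a factor $\mc O(\ln K)$ in the number of samples
(Proposition~\ref{prop_free}).
\end{itemize}

The main novelty is the lower bound. To our knowledge, counterparts were known
only at two extremes, both with a linear modulus: the noise-free case
\cite{guille}, and the case $\varphi(s)=\ell s$, which is Pinsker's problem of
estimating a mean in a ball \cite{pinsker}. The upper bounds combine two known
ideas, namely Jensen's inequality for a convex modulus \cite{neri,pischke} and
step sizes that minimize an error recursion \cite{dvoretzky,yousefian}. In the
lower bound, hiding a chain of directions by a random rotation is a standard
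device \cite{arjevani}, and Lemma~\ref{lem_span} is in the spirit of the
reduction to Krylov methods in \cite{chewi}. The new ingredient is a family of
decoy equilibria for which resampling earlier points never pays off
(Lemma~\ref{lem_decoy}).

\subsection{Notation and preliminaries}

Standing Assumptions are always in force, whereas Assumptions apply where they
are invoked. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean
inner product and norm, $\op{col}$ for stacking, $\op{conv}$ for the convex hull
and $\Pi_V$ for the orthogonal projection onto a subspace $V$. The notation
$a_k\sim b_k$ means $a_k/b_k\to1$. For a proper, lower semicontinuous, convex
$g$, the map
$\op{prox}_g(v)=\op{argmin}_u\{g(u)+\frac12\|u-v\|^2\}$ is nonexpansive
\cite[Proposition 12.28]{bc}.

\section{Stochastic Nash equilibrium problem}

Each agent $i\in\{1,\dots,N\}$ chooses $x_i\in\Omega_i\subset\RR^{n_i}$. Given
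the decisions $x_{-i}$ of the others, it minimizes
\[
\mathbb J_i(x_i,x_{-i})=\EE[f_i(x_i,x_{-i},\xi_i)]+g_i(x_i).
\]
We set $n=\sum_in_i$, $\Omega=\prod_i\Omega_i$, $g(x)=\sum_ig_i(x_i)$ and
$\xi=\op{col}(\xi_1,\dots,\xi_N)$.

\begin{standassumption}
Each $f_i$ is measurable and integrable in $\xi_i$. For
$x_{-i}\in\Omega_{-i}$, the function $f_i(\cdot,x_{-i},\xi_i)$ is convex,
continuously differentiable and Lipschitz near $\Omega_i$, with a constant that
is integrable in $\xi_i$.
\end{standassumption}

\begin{standassumption}
Each $g_i$ is convex and lower semicontinuous, with nonempty compact domain
$\Omega_i$.
\end{standassumption}

The sampled and the expected pseudogradient are
\[
\hat F(x,\xi)=\op{col}\big(\nabla_{x_i}f_i(x,\xi_i)\big)_{i=1}^N,\qquad
\FF(x)=\EE[\hat F(x,\xi)].
\]
By the agents' optimality conditions, $x^*$ is a stochastic Nash equilibrium
(SNE) if and only if $-\FF(x^*)\in\partial g(x^*)$, that is,
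\begin{equation}\label{eq_fix}
x^*=\op{prox}_{\gamma g}(x^*-\gamma\FF(x^*))\quad\text{for all }\gamma>0 .
\end{equation}

\section{Exact rate of the distributed forward--backward algorithm with one sample}

We study Algorithm~\ref{algo}, where $\xi^0,\xi^1,\dots$ are independent copies
of $\xi$ and the step sizes $\gamma_k>0$ are deterministic.

\begin{algorithm}[h]
\caption{Distributed stochastic forward--backward}\label{algo}
Initialization: $x_i^0\in\Omega_i$.\\
Iteration $k$: agent $i$ collects the decisions that enter its cost and sets
\[
x_i^{k+1}=\op{prox}_{\gamma_kg_i}\big(x_i^k-\gamma_k\nabla_{x_i}f_i(x^k,\xi_i^k)\big).
\]
\end{algorithm}

Let $x^*$ be a SNE. A rate requires the hypotheses of \cite{fg} in quantitative
form.

\begin{assumption}[Bounded variance]\label{as_var}
For some $\sigma\ge0$ and all $x\in\Omega$,
$\EE\|\hat F(x,\xi)-\FF(x)\|^2\le\sigma^2$.
\end{assumption}

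\begin{assumption}[Restricted Lipschitz continuity]\label{as_lip}
For some $\ell>0$ and all $x\in\Omega$,
$\|\FF(x)-\FF(x^*)\|\le\ell\|x-x^*\|$.
\end{assumption}

A \emph{modulus} is a convex function $\varphi:[0,\infty)\to[0,\infty)$ with
$\varphi(0)=0$ and $0<\varphi(s)\le\ell s$ for $s>0$.

\begin{assumption}[Restricted strict monotonicity]\label{as_mod}
For some modulus $\varphi$ and all $x\in\Omega$,
\[
\ip{\FF(x)-\FF(x^*)}{x-x^*}\ge\varphi(\|x-x^*\|^2).
\]
\end{assumption}

Restricted $\mu$-strong monotonicity is the case $\varphi(s)=\mu s$. The next
lemma shows that Assumption~\ref{as_mod} also covers every continuous,
restricted strictly monotone pseudogradient. Continuity is used in the proof of
\cite[Theorem 2]{fg} as well, when passing to a cluster point.

\begin{lemma}\label{lem_mod}
If $\FF$ is continuous on $\Omega$ and $\ip{\FF(x)-\FF(x^*)}{x-x^*}>0$ for all
$x\in\Omega\setminus\{x^*\}$, then Assumption~\ref{as_mod} holds.
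\end{lemma}
\begin{proof}
See Appendix~\ref{app_aux}.
\end{proof}

Fix $\varphi,\ell,\sigma$ and $R>0$. Let $\mc G$ be the class of all games, of
any dimension and with any number of agents, that satisfy
Assumptions~\ref{as_var}--\ref{as_mod}, each with an initial point
$x^0\in\Omega$ such that $\|x^0-x^*\|\le R$. We exclude the trivial class with
$\sigma=0$ and $\varphi(s)\equiv\ell s$, where one step of size $1/\ell$ finds
$x^*$. Define
\[
\psi(s)=\ell^2s+\sigma^2,\qquad
\Phi_\gamma(s)=s-2\gamma\varphi(s)+\gamma^2\psi(s).
\]

\subsection{Arbitrary step sizes}

\begin{theorem}\label{th_steps}
Given any positive step sizes, let $b_0=R^2$ and $b_{k+1}=\Phi_{\gamma_k}(b_k)$.
Then, for every $K$, Algorithm~\ref{algo} satisfies
\[
\sup_{\mc G}\ \EE\|x^K-x^*\|^2=b_K .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app_steps}.
\end{proof}

\subsection{Optimal step sizes}

Minimizing $\Phi_\gamma$ over $\gamma$ at each iteration gives
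\begin{equation}\label{eq_r}
r_0=R^2,\qquad
\gamma_k^*=\frac{\varphi(r_k)}{\ell^2r_k+\sigma^2},\qquad
r_{k+1}=r_k-\frac{\varphi(r_k)^2}{\ell^2r_k+\sigma^2}.
\end{equation}
These steps do not depend on the horizon, and each agent can compute them
offline.

\begin{theorem}\label{th_opt}
For every game in $\mc G$, Algorithm~\ref{algo} with the steps $\gamma_k^*$
converges a.s.\ to $x^*$, and $\EE\|x^k-x^*\|^2\le r_k$ for all $k$, where
$r_k\downarrow0$. If $\sigma>0$, then $\sum_k\gamma_k^*=\infty$,
$\sum_k(\gamma_k^*)^2\le R^2/\sigma^2$ and, for every $\alpha>1$,
\[
\|x^k-x^*\|^2=o\big(r_k(\ln k)^{\alpha}\big)\quad\text{a.s.}
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app_opt}.
\end{proof}

\section{Optimality among all algorithms with $K$ samples}

We now let the samples be spent in any way. A \emph{$K$-sample algorithm} knows
$\varphi,\ell,\sigma,R$, the dimensions, the functions $g_i$ and $x^0$. For
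$t=0,\dots,K-1$ it picks $z^t\in\Omega$ and receives the whole vector
$\hat F(z^t,\xi^t)$, computed with a fresh sample. It then outputs
$z^K\in\Omega$. Each $z^t$ is an arbitrary measurable function of the earlier
answers and of an independent random seed. A batch of size $S$, as in
\cite[Theorem 3]{fg}, counts as $S$ queries at the same point.

\begin{theorem}[Main result]\label{th_main}
For every $K\ge1$, every $K$-sample algorithm and every $\varepsilon>0$, there
is a game in $\mc G$ such that
\[
\PP\big(\|z^K-x^*\|^2\ge r_K-\varepsilon\big)\ge1-\varepsilon .
\]
In this game $\FF$ is continuous, and the errors are additive, Gaussian and
independent across agents. Consequently,
\[
\inf_{K\text{-sample algorithms}}\ \sup_{\mc G}\ \EE\|z^K-x^*\|^2=r_K ,
\]
and Algorithm~\ref{algo} with the steps \eqref{eq_r} attains the infimum for all
$K$ simultaneously.
\end{theorem}
\begin{proof}
See Appendix~\ref{app_main}.
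\end{proof}

The idea is the following. The hard pseudogradient looks locally like
$\ell(x-c_j)$, where $c_0,c_1,\dots$ are decoys approaching $x^*$, and query
number $t$ can reveal only decoys with $j\le t$. The best linear estimate of
$x^*$ from noisy decoys is a Kalman filter \cite{kalman}, whose error follows
\eqref{eq_r}. Its weights are nondecreasing in $j$, so returning to an earlier
decoy is never better than moving on.

\begin{remark}
The upper bounds use Assumptions~\ref{as_var} and~\ref{as_lip} only through
their consequence
\begin{equation}\label{eq_mom}
\EE\|\hat F(x,\xi)-\FF(x^*)\|^2\le\psi(\|x-x^*\|^2),\qquad x\in\Omega .
\end{equation}
Hence Theorems~\ref{th_steps}--\ref{th_main} hold, with the same values, for the
larger class in which \eqref{eq_mom} replaces these two assumptions. That class
allows pseudogradients that are not restricted Lipschitz, and variances that
grow with the distance from $x^*$.
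\end{remark}

\begin{remark}
The number of agents in the hard game depends on $K$ and $\varepsilon$.
Theorem~\ref{th_main} makes no claim for a fixed dimension, for globally
monotone games, or for methods that observe cost values or evaluate one sample
at several points. On the other hand, the proof allows queries at reflected
points $2x-y$ with $x,y\in\Omega$, and the hard games satisfy
Assumptions~\ref{as_var}--\ref{as_mod} on all of $\RR^n$.
\end{remark}

The sample complexity is described by the integral
\[
T(\varepsilon)=\int_\varepsilon^{R^2}\frac{\ell^2s+\sigma^2}{\varphi(s)^2}\,ds .
\]

\begin{corollary}\label{cor}
For $0<\varepsilon<R^2$, let $K(\varepsilon)$ be the least number of samples
with which some algorithm guarantees mean square error at most $\varepsilon$ on
$\mc G$. Then
\[
(1-\ell\gamma_0^*)\,T(\varepsilon)\le K(\varepsilon)\le\lceil T(\varepsilon)\rceil .
\]
If $\sigma>0$, then $T(r_K)\sim K$ as $K\to\infty$ and
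$K(\varepsilon)\sim T(\varepsilon)$ as $\varepsilon\to0$.
\end{corollary}
\begin{proof}
By Theorem~\ref{th_main}, $K(\varepsilon)=\min\{K:T(r_K)\ge T(\varepsilon)\}$.
Lemma~\ref{lem_rec} in Appendix~\ref{app_aux} gives
$K\le T(r_K)\le\sum_{k<K}(1-\ell\gamma_k^*)^{-1}$. The steps $\gamma_k^*$ are
nonincreasing, and they vanish if $\sigma>0$.
\end{proof}

\subsection{Restricted strongly monotone pseudogradient}

For $\varphi(s)=\mu s$ we have $\ell\gamma_0^*\le\mu/\ell$ and
\[
T(\varepsilon)=\frac{\ell^2}{\mu^2}\ln\frac{R^2}{\varepsilon}
+\frac{\sigma^2}{\mu^2}\Big(\frac1\varepsilon-\frac1{R^2}\Big).
\]
For $\sigma=0$, \eqref{eq_r} gives $r_K=(1-\mu^2/\ell^2)^KR^2$, the value in
\cite{guille}. For $\mu=\ell$ it gives Pinsker's value
$r_K=(R^{-2}+K\mu^2/\sigma^2)^{-1}$.

\subsection{Restricted strictly monotone pseudogradient}

Let $\sigma>0$ and $\varphi(s)=\mu s^{p/2}$ near $0$, with $p\ge2$. Then
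Corollary~\ref{cor} gives
\[
r_K\sim\Big(\frac{\sigma^2}{(p-1)\mu^2K}\Big)^{1/(p-1)} .
\]
The exponent is familiar from convex minimization under a growth condition
\cite{jn,rs}. Here it holds for the last iterate in games that need not be
monotone, and the constant is optimal. In particular, no algorithm extends the
rate $\mc O(1/K)$ from strong to strict restricted monotonicity.

\subsection{Unknown constants}

An attractive feature of \cite{fg} is that the step sizes need no knowledge of
the game. With geometrically decaying steps, a device studied for least squares
in \cite{ge}, this feature costs at most a logarithm.

\begin{proposition}\label{prop_free}
Let $\sigma>0$. Run Algorithm~\ref{algo} for $2^J$ iterations with each of the
steps $1,2^{-1},\dots,2^{-2J}$ in turn, so that $K=(2J+1)2^J$. There is
$J_0=J_0(\varphi,\ell,\sigma,R)$ such that, for $J\ge J_0$ and every game in
$\mc G$ with $\op{diam}\Omega\le R$,
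\[
\EE\|x^K-x^*\|^2\le r_{K/(4J+2)} .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app_free}.
\end{proof}

\section{Conclusion}

When monotonicity and Lipschitz continuity are known only with respect to the
equilibrium, the dimension-free minimax error of a SNEP is given by the scalar
recursion \eqref{eq_r}. The distributed forward--backward algorithm with one
sample per iteration attains it for every modulus, noise level and sample
budget. The exact value for a fixed number of agents, and whether the logarithm
in Proposition~\ref{prop_free} is needed, are left open.

\appendices

\section{Auxiliary results}\label{app_aux}

Throughout the appendices,
\[
s_k=\|x^k-x^*\|^2,\qquad D(s)=s-\varphi(s)/\ell,\qquad
\Gamma(s)=\varphi(s)/\psi(s),
\]
and $\mc F^k$ is the $\sigma$-algebra generated by $\xi^0,\dots,\xi^{k-1}$. The
function $D$ is continuous, concave and nonnegative on $[0,\infty)$, with
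$D(0)=0$. Hence it is nondecreasing, and either $D\equiv0$ or $D>0$ on
$(0,\infty)$. It follows that
\begin{equation}\label{eq_Phi}
\Phi_\gamma(s)=(1-\gamma\ell)^2s+2\gamma\ell D(s)+\gamma^2\sigma^2
\end{equation}
is concave and nondecreasing. As the trivial class is excluded,
$\Phi_\gamma(s)>0$ and $\ell\Gamma(s)<1$ for $s>0$. Finally, $\varphi(s)/s$ and
$s/\psi(s)$ are nondecreasing, and therefore so is $\Gamma$.

\begin{proof}[Proof of Lemma~\ref{lem_mod}]
Let $h(x)=\ip{\FF(x)-\FF(x^*)}{x-x^*}$. Let $\varphi$ be the supremum of the
functions $s\mapsto as-b$ with $0\le a\le\ell$, $b\ge0$ and
$a\|x-x^*\|^2-b\le h(x)$ on $\Omega$. Then $\varphi$ is convex,
$0\le\varphi(s)\le\ell s$ and $\varphi(\|x-x^*\|^2)\le h(x)$. Fix $\bar s>0$. By
compactness, $h$ is bounded away from zero on
$\{x\in\Omega:\|x-x^*\|^2\ge\bar s/2\}$. So $s\mapsto a(s-\bar s/2)$ belongs to
the family for small $a>0$, and $\varphi(\bar s)>0$.
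\end{proof}

\begin{lemma}[Special case of \cite{robsieg}]\label{lem_RS}
If $Y_k\ge0$ are adapted and $\EE[Y_{k+1}|\mc F^k]\le Y_k+\eta_k$ for a summable
sequence $\eta_k\ge0$, then $Y_k$ converges a.s.
\end{lemma}

If in addition $\EE Y_k\to0$, the limit is zero by Fatou's lemma.

\begin{lemma}\label{lem_rec}
The sequence $r_k$ is positive and decreases to $0$, and $\gamma_k^*$ is
nonincreasing. Moreover,
\[
1\le T(r_{k+1})-T(r_k)\le\frac1{1-\ell\gamma_k^*},\qquad
\frac1{\gamma_{k+1}^*}\le\frac1{\gamma_k^*}+\ell .
\]
\end{lemma}
\begin{proof}
Write $\gamma=\gamma_k^*=\Gamma(r_k)$. We have
$r_{k+1}=r_k-\gamma\varphi(r_k)\ge(1-\ell\gamma)r_k>0$. Thus $r_k$ decreases,
$\gamma_k^*$ is nonincreasing, and the limit of $r_k$ is a zero of $\varphi$.
The integrand $\psi/\varphi^2=1/(\Gamma\varphi)$ is nonincreasing, which gives
the lower bound $1$. Since $D$ is nondecreasing,
$\varphi(r_k-t)\ge\varphi(r_k)-\ell t$. Hence
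\[
T(r_{k+1})-T(r_k)\le\int_0^{\gamma\varphi(r_k)}
\frac{\psi(r_k)\,dt}{(\varphi(r_k)-\ell t)^2}=\frac1{1-\ell\gamma}.
\]
Lastly, $\varphi(r_{k+1})\ge(1-\ell\gamma)\varphi(r_k)$ and
$\psi(r_{k+1})=(1-\ell^2\gamma^2)\psi(r_k)$, so
$\gamma_{k+1}^*\ge\gamma/(1+\ell\gamma)$.
\end{proof}

Both lower bounds use games with $n$ scalar agents, $x^0=0$ and $g_i$ the
indicator function of $\Omega_i=[-n^{-1/3},n^{-1/3}]$. Let $F:\RR^n\to\RR^n$ be
continuous, with $F_i$ nondecreasing in $x_i$ whenever
$x_{-i}\in\Omega_{-i}$. Set
\begin{equation}\label{eq_game}
f_i(x,\xi_i)=\int_0^{x_i}F_i(t,x_{-i})\,dt+\sigma\xi_ix_i,\qquad
\xi\sim\mc N(0,I/n).
\end{equation}
This game satisfies the Standing Assumptions and Assumption~\ref{as_var}, with
$\FF=F$ and $\hat F=F+\sigma\xi$. Every zero of $F$ in $\Omega$ is a SNE.

The last lemma says that, inside a randomly rotated subspace, an algorithm can
find little more than the span of what it has been shown.

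\begin{lemma}\label{lem_span}
Let $O$ be a Haar distributed orthogonal $n\times n$ matrix, $n>2K$, and let
$V\subset\RR^n$ be a fixed subspace. Let $z^0,h^0,\dots,h^{K-1},z^K$ be chosen
in this order, with $z^t\in\RR^n$ and $h^t\in V$. Suppose that each is a
measurable function of the products $O^\top z^i$ and $Oh^i$ of the vectors
chosen before it. Then there is a random variable $\eta\ge0$ with
$\EE\eta^2\le(K+1)\dim V/(n-2K)$ such that, when $\eta\le1/2$,
\[
\op{dist}\big(\Pi_VO^\top z^t,\ \op{span}\{h^i:i<t\}\big)\le2\eta\|z^t\|,
\qquad t=0,\dots,K .
\]
\end{lemma}
\begin{proof}
The products preceding $z^t$ determine the subspace
$\mc A_t=\op{span}\{O^\top z^i,h^i:i<t\}$, of dimension at most $2K$, and the
restriction of $O$ to it. Given these products, $O$ is uniformly distributed
among the orthogonal maps with that restriction. This follows by induction from
the invariance of the Haar measure, since each new product reveals the image or
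the preimage of one vector that is already determined.

Let $z_\perp$ be the component of $z^t$ orthogonal to $O\mc A_t$. Put
$\nu_t=O^\top z_\perp/\|z_\perp\|$, or $\nu_t=0$ if $z_\perp=0$. A nonzero
$\nu_t$ is conditionally uniform on the unit sphere of $\mc A_t^\perp$, so
$\EE\|\Pi_V\nu_t\|^2\le\dim V/(n-2K)$. Define
$\eta^2=\sum_{t=0}^K\|\Pi_V\nu_t\|^2$.

The nonzero $\nu_t$ are orthonormal, because $\nu_i\in\mc A_t$ for $i<t$. By
induction, $O^\top z^t=h+\nu$ with $h\in\op{span}\{h^i:i<t\}$ and
$\nu\in\op{span}\{\nu_i:i\le t\}$. The Cauchy--Schwarz inequality gives
$\|\Pi_V\nu\|\le\eta\|\nu\|$. Since $h\in V$, we have
$\|z^t\|\ge\|\nu-\Pi_V\nu\|\ge(1-\eta)\|\nu\|$. Therefore
$\|\Pi_VO^\top z^t-h\|=\|\Pi_V\nu\|\le2\eta\|z^t\|$.
\end{proof}

\section{Proof of Theorem~\ref{th_steps}}\label{app_steps}

\emph{Upper bound.} By \eqref{eq_fix} and nonexpansiveness,
$s_{k+1}\le\|x^k-x^*-\gamma_k(\hat F(x^k,\xi^k)-\FF(x^*))\|^2$. Expanding and
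using Assumption~\ref{as_mod} and \eqref{eq_mom}, we obtain
\begin{equation}\label{eq_step}
\EE[s_{k+1}|\mc F^k]\le\Phi_{\gamma_k}(s_k).
\end{equation}
By \eqref{eq_Phi} and Jensen's inequality,
$\EE s_{k+1}\le\Phi_{\gamma_k}(\EE s_k)$. Since $\Phi_{\gamma_k}$ is
nondecreasing, $\EE s_k\le b_k$ by induction.

\emph{Lower bound.} Let $a(s)=\varphi(s)/s$. The function
$\sqrt{\ell^2-a(s)^2}$ is either zero or positive throughout $(0,\infty)$, so it
is locally Lipschitz there. Multiply it by a Lipschitz cutoff with values in
$[0,1]$ and compact support in $(0,\infty)$, equal to $1$ near $b_0,\dots,b_K$.
Call the product $\beta$.

Let $n$ be even and let $S$ be block diagonal with blocks
$\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. Put
$x^*=Rn^{-1/2}(1,\dots,1)^\top$, $F(x^*)=0$ and
\[
F(x)=a(s)v+\beta(s)Sv,\qquad v=x-x^*,\quad s=\|v\|^2 .
\]
Since $Sv\perp v$ and $\|Sv\|=\|v\|$, Assumptions~\ref{as_lip}
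and~\ref{as_mod} hold.

We check that $F_i$ is nondecreasing in $x_i$. The term $a(s)v_i$ is
nondecreasing, with derivative at least $a(s)$ almost everywhere. The factor
$(Sv)_i$ does not depend on $x_i$ and is $\mc O(n^{-1/3})$ on $\Omega_{-i}$. So
the derivative of $\beta(s)(Sv)_i$ is $\mc O(n^{-1/3})$ on the support of
$\beta$, where $a$ is bounded away from zero, and it vanishes elsewhere. Hence
\eqref{eq_game} defines a game in $\mc G$ for large $n$.

Without the projection, the iteration reads
\[
v^{k+1}=(1-\gamma_ka(s_k))v^k-\gamma_k\beta(s_k)Sv^k-\gamma_k\sigma\xi^k .
\]
When $s_k$ is near $b_k$, the first two terms together have squared norm
$\Phi_{\gamma_k}(s_k)-\gamma_k^2\sigma^2$. As $n\to\infty$, their inner product
with the independent vector $\xi^k$ tends to $0$, and $\|\xi^k\|\to1$, in
probability. By induction, $s_k\to b_k$ in probability for $k\le K$. Moreover,
\[
\|v^{k+1}\|_\infty\le(1+2\gamma_k\ell)\|v^k\|_\infty+\gamma_k\sigma\|\xi^k\|_\infty .
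\]
So, with probability tending to one, all coordinates of $x^0,\dots,x^K$ are
$\mc O(\sqrt{\ln n/n})$ and the projection is never active. Thus
$\liminf_n\EE s_K\ge b_K$ for Algorithm~\ref{algo}.\qed

\section{Proof of Theorem~\ref{th_opt}}\label{app_opt}

Theorem~\ref{th_steps} and Lemma~\ref{lem_rec} give $\EE s_k\le r_k\downarrow0$
and $\sum_k\gamma_k^*=\infty$. Summing
$(\gamma_k^*)^2\psi(r_k)=r_k-r_{k+1}$ gives
$\sigma^2\sum_k(\gamma_k^*)^2\le R^2$. Next,
\begin{equation}\label{eq_two}
\Phi_{\gamma_k^*}(s)\le
\begin{cases}
s\,r_{k+1}/r_k,& s\ge r_k,\\
s+r_k-r_{k+1},& s\le r_k .
\end{cases}
\end{equation}
The first case follows from concavity and $\Phi_{\gamma_k^*}(0)\ge0$, the second
from $\Phi_\gamma(s)\le s+\gamma^2\psi(s)$. By \eqref{eq_step},
$\EE[s_{k+1}|\mc F^k]\le s_k+r_k-r_{k+1}$. Lemma~\ref{lem_RS} then shows that
$s_k\to0$ a.s.

Now let $\sigma>0$. For $Z_k=s_k/r_k$, \eqref{eq_step} and \eqref{eq_two} yield
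\[
\EE[Z_{k+1}|\mc F^k]\le Z_k+\frac{2(r_k-r_{k+1})}{r_{k+1}}
\le Z_k+\frac{2\varphi(r_k)^2}{\sigma^2(1-\ell\gamma_0^*)r_k}.
\]
Since $\varphi(s)\ge s\varphi(r_k)/r_k$ for $s\ge r_k$, we have
$k\le T(r_k)\le\psi(R^2)r_k/\varphi(r_k)^2$. So the last term above is
$\mc O(1/k)$, and Lemma~\ref{lem_RS} applies to $Y_k=Z_k/(\ln k)^\alpha$,
$k\ge2$. As $\EE Z_k\le1$, the limit of $Y_k$ is zero.\qed

\section{Proof of Theorem~\ref{th_main}}\label{app_main}

In view of Theorem~\ref{th_opt}, it suffices to prove the probability bound.

\subsection{The decoys}

Let $\tau=\sigma/\ell$ and fix $\theta\in(0,1)$, which provides some slack.
Starting from $\rho_0=R^2$, define for $0\le j<K$
\begin{gather*}
d_j=\theta D(\rho_j),\qquad A_j=\rho_j-d_j,\qquad B_j=\theta d_j+\tau^2,\qquad
\kappa_j=\frac{A_j}{A_j+B_j},\\
\rho_{j+1}=\rho_j-\kappa_jA_j=d_j+\kappa_jB_j .
\end{gather*}
By induction, $\rho_j,A_j,B_j>0$ and $0<\kappa_j<1$. The sequences $\rho_j$,
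$d_j$ and $B_j$ are nonincreasing. For $\theta=1$ we would have
$A_j=\varphi(\rho_j)/\ell$ and $A_j+B_j=\psi(\rho_j)/\ell^2$, which is the
recursion \eqref{eq_r}. By continuity, we may fix $\theta<1$ such that
$\rho_K>r_K-\varepsilon$.

Let $m=2K+1$, and identify $\RR^m$ with the first $m$ coordinates of $\RR^n$.
Let $e_0,\dots,e_K,u_0,\dots,u_{K-1}$ be an orthonormal basis of $\RR^m$. With
$d_{-1}=R^2$ and $d_K=0$, set
\[
w^*=c_K=\sum_{i=0}^K\sqrt{d_{i-1}-d_i}\,e_i,\qquad
c_j=\sum_{i=0}^j\sqrt{d_{i-1}-d_i}\,e_i+\sqrt{\theta d_j}\,u_j\quad(j<K),
\]
and $\Delta_j=w^*-c_j$. Then $\|w^*\|=R$, and direct computation gives
\begin{equation}\label{eq_gram}
\ip{\Delta_j}{c_i}=0\ \ (i<j),\qquad
\ip{\Delta_j}{c_j}=-\theta d_j,\qquad
\ip{\Delta_j}{w^*}=d_j,\qquad
\|\Delta_j\|^2=(1+\theta)d_j .
\end{equation}
In particular, $\|\Delta_j\|\le2R$.

\begin{lemma}\label{lem_decoy}
Let $0\le k\le K$. Let $q^0,\dots,q^{k-1}$ be orthonormal and orthogonal to
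$\RR^m$, and let $\bar c^{\,t}\in\op{conv}\{c_0,\dots,c_t\}$ for $t<k$. Then
$\mc H=\op{span}\{\bar c^{\,t}+\tau q^t:t<k\}$ satisfies $\Delta_k\perp\mc H$
and $\op{dist}(w^*,\mc H)^2\ge\rho_k$.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq_gram}. For the second, define
\[
\lambda_j^k=\kappa_j\prod_{i=j+1}^{k-1}(1-\kappa_i)\quad(j<k),\qquad
y_k=w^*-\sum_{j<k}\lambda_j^kc_j ,
\]
so that $y_0=w^*$ and $y_{k+1}=(1-\kappa_k)y_k+\kappa_k\Delta_k$. We claim that
\begin{equation}\label{eq_normal}
\ip{y_k}{w^*}=\rho_k,\qquad \ip{y_k}{c_j}=\tau^2\lambda_j^k\quad(j<k).
\end{equation}
This holds for $k=0$. Suppose it holds for $k$. By \eqref{eq_gram},
$\ip{y_{k+1}}{w^*}=(1-\kappa_k)\rho_k+\kappa_kd_k=\rho_{k+1}$, and
$\ip{y_{k+1}}{c_j}=(1-\kappa_k)\tau^2\lambda_j^k=\tau^2\lambda_j^{k+1}$ for
$j<k$. Furthermore, $\ip{y_k}{\Delta_k}=d_k$, so $\ip{y_k}{c_k}=A_k$ and
\[
\ip{y_{k+1}}{c_k}=(1-\kappa_k)A_k-\kappa_k\theta d_k
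=\kappa_k(B_k-\theta d_k)=\tau^2\kappa_k .
\]
This proves \eqref{eq_normal}, which in turn gives
\begin{equation}\label{eq_norm}
\|y_k\|^2+\tau^2\sum_{j<k}(\lambda_j^k)^2=\rho_k .
\end{equation}

The key point is that the weights are nondecreasing in $j$. Indeed, for $j+1<k$
we have $A_{j+1}=\kappa_jB_j+d_j-d_{j+1}\ge\kappa_jB_{j+1}$, and hence
\[
\frac{\lambda_{j+1}^k}{\lambda_j^k}
=\frac{\kappa_{j+1}}{(1-\kappa_{j+1})\kappa_j}
=\frac{A_{j+1}}{\kappa_jB_{j+1}}\ge1 .
\]
Write $\bar c^{\,t}=\sum_{j\le t}p_{tj}c_j$ with convex weights, and put
$\alpha_t=\sum_{j\le t}p_{tj}\lambda_j^k$. Then $0\le\alpha_t\le\lambda_t^k$
and $\ip{y_k}{\bar c^{\,t}}=\tau^2\alpha_t$. So the vector
$\bar y=y_k-\tau\sum_{t<k}\alpha_tq^t$ is orthogonal to $\mc H$. It satisfies
$\ip{\bar y}{w^*}=\rho_k$ and, by \eqref{eq_norm}, $\|\bar y\|^2\le\rho_k$.
Therefore $\op{dist}(w^*,\mc H)\ge\rho_k/\|\bar y\|\ge\sqrt{\rho_k}$.
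\end{proof}

\subsection{The game}

Choose $0<\delta<\sqrt{\rho_K}/2$ so small that
$(\sqrt{\rho_K}-\delta)^2\ge r_K-\varepsilon$ and, for every $j$ with $d_j>0$,
\begin{equation}\label{eq_delta}
4\delta\le(1-\theta)d_j,\qquad
d_j+2\delta\le D\big((\sqrt{\rho_j}-2\delta)^2\big).
\end{equation}
This is possible because $d_j<D(\rho_j)$ for such $j$. Let
$\chi(t)=\min\{1,\max\{0,2-t\}\}$. For $w\in\RR^n$, set $\chi_K(w)=1$ and
\begin{gather*}
\chi_j(w)=\chi\Big(\delta^{-1}\max\big\{|\ip{w}{\Delta_j}|,\
\sqrt{\rho_j}-\|w-w^*\|\big\}\Big)\quad(j<K),\\
p_j(w)=\chi_j(w)\prod_{i<j}(1-\chi_i(w)),\qquad
c(w)=\sum_{j=0}^Kp_j(w)c_j .
\end{gather*}
The $p_j$ are nonnegative and sum to one. The map $c:\RR^n\to\RR^m$ has a
Lipschitz constant $\Lambda$ that does not depend on $n$. By construction,
\begin{equation}\label{eq_gate}
|\ip{w}{\Delta_t}|\le\delta\ \text{ and }\ \|w-w^*\|\ge\sqrt{\rho_t}-\delta
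\quad\Longrightarrow\quad c(w)\in\op{conv}\{c_0,\dots,c_t\}.
\end{equation}

Let $v=w-w^*$ and $s=\|v\|^2$. We claim that, for all $w\in\RR^n$,
\begin{equation}\label{eq_adm}
\|w-c(w)\|^2\le s,\qquad \ip{w-c(w)}{v}\ge\varphi(s)/\ell .
\end{equation}
Both conditions are preserved by convex combinations, so it suffices to check
them for $w-c_j=v+\Delta_j$ when $p_j(w)>0$. If $d_j=0$, then $\Delta_j=0$ and
they are clear. Otherwise, $\chi_j(w)>0$ gives $|\ip{w}{\Delta_j}|<2\delta$ and
$\sqrt s>\sqrt{\rho_j}-2\delta$. Then \eqref{eq_gram} and \eqref{eq_delta} yield
\begin{align*}
\|v+\Delta_j\|^2&=s+2\ip{w}{\Delta_j}-(1-\theta)d_j\le s,\\
\ip{v+\Delta_j}{v}&=s+\ip{w}{\Delta_j}-d_j\ge s-D(s)=\varphi(s)/\ell .
\end{align*}

For an orthogonal matrix $O$, define
\[
F(x)=\ell\big(x-O\,c(O^\top x)\big),\qquad x^*=Ow^* .
\]
By \eqref{eq_adm}, $F(x^*)=0$ and Assumptions~\ref{as_lip} and~\ref{as_mod} hold
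on $\RR^n$. Let $o_i\in\RR^m$ consist of the first $m$ entries of row $i$ of
$O$. Call $O$ \emph{flat} if $\|o_i\|\le n^{-2/5}$ for all $i$. For flat $O$ and
large $n$,
\[
|x_i^*|=|\ip{o_i}{w^*}|\le Rn^{-2/5}\le n^{-1/3},
\]
and $F_i(x)=\ell(x_i-\ip{o_i}{c(O^\top x)})$ is increasing in $x_i$ because
$\Lambda n^{-2/5}<1$. Thus \eqref{eq_game} defines a game in $\mc G$.

A Haar distributed $O$ is flat with probability tending to one as $n\to\infty$.
This follows from the spherical cap bound
$\PP(|O_{ij}|\ge t)\le2e^{-nt^2/2}$ and a union bound over $nm$ entries.

\subsection{The run of an arbitrary algorithm}

Draw $O$ from the Haar measure, independently of the samples and the seed. Run
the algorithm with the answers $F(z^t)+\sigma\xi^t$. The data it knows in advance
do not depend on $O$. Of its queries and output we use only that
$\|z^t\|\le n^{1/4}$, which holds on $\Omega$ and, for large $n$, on $3\Omega$.

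Put $w^t=O^\top z^t$ and $\zeta^t=-O^\top\xi^t$. The $\zeta^t$ are independent
$\mc N(0,I/n)$ vectors, jointly independent of $O$. The answer to query $t$ is
\[
\ell(z^t-Oh^t),\qquad h^t=c(w^t)+\tau\zeta^t .
\]
Conditionally on the seed and on all the $\zeta^t$, Lemma~\ref{lem_span} applies
with $V=\RR^m+\op{span}\{\zeta^t:t<K\}$. Since $\dim V\le3K+1$, it provides
$\eta$ with $\EE\eta^2=\mc O(1/n)$.

We next replace the noise by orthonormal vectors. Let $q^t$ be the normalized
component of $\zeta^t$ orthogonal to $\RR^m+\op{span}\{\zeta^i:i<t\}$. The
removed component has mean square $(m+t)/n$. The squared norm of the remaining
one is $1/n$ times a chi-square variable with $n-m-t$ degrees of freedom. Hence
$\bar\eta^2=\sum_{t<K}\|\zeta^t-q^t\|^2$ has mean $\mc O(1/n)$. Define
\[
\mc H_t=\op{span}\{c(w^i)+\tau q^i:i<t\}\subset V .
\]
For $y=\sum_{i<t}a_ih^i$, let $\tilde y=\sum_{i<t}a_i(c(w^i)+\tau q^i)$. The
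component of $\tilde y$ orthogonal to $\RR^m$ has norm $\tau\|a\|$, so
$\|y-\tilde y\|\le\bar\eta\tau\|a\|\le\bar\eta\|\tilde y\|$. If
$\bar\eta\le1/2$, this gives $\|y-\tilde y\|\le2\bar\eta\|y\|$. Take for $y$ the
projection of $\Pi_Vw^t$ onto $\op{span}\{h^i:i<t\}$, whose norm is at most
$\|z^t\|$. Together with Lemma~\ref{lem_span}, we obtain
$\op{dist}(\Pi_Vw^t,\mc H_t)\le2(\eta+\bar\eta)n^{1/4}$ whenever
$\eta,\bar\eta\le1/2$. By Markov's inequality, the event
\[
E=\Big\{\op{dist}(\Pi_Vw^t,\mc H_t)\le\frac{\delta}{1+2R}
\ \text{ for }t=0,\dots,K\Big\}
\]
has probability tending to one as $n\to\infty$.

On $E$ we argue by induction on $t$. Suppose that
$c(w^i)\in\op{conv}\{c_0,\dots,c_i\}$ for all $i<t$, which is vacuous for $t=0$.
Lemma~\ref{lem_decoy} gives $\Delta_t\perp\mc H_t$ and
$\op{dist}(w^*,\mc H_t)\ge\sqrt{\rho_t}$. Since $\Delta_t,w^*\in V$, it follows
that
\[
|\ip{w^t}{\Delta_t}|=|\ip{\Pi_Vw^t}{\Delta_t}|\le\delta,\qquad
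\|w^t-w^*\|\ge\|\Pi_Vw^t-w^*\|\ge\sqrt{\rho_t}-\delta .
\]
By \eqref{eq_gate}, $c(w^t)\in\op{conv}\{c_0,\dots,c_t\}$, and the induction
continues. At $t=K$ we obtain, on $E$,
\[
\|z^K-x^*\|^2=\|w^K-w^*\|^2\ge(\sqrt{\rho_K}-\delta)^2\ge r_K-\varepsilon .
\]

Finally, take $n$ so large that $\PP(E\cap\{O\text{ is flat}\})>1-\varepsilon$.
By Fubini's theorem, some flat $O$ satisfies $\PP(E\mid O)\ge1-\varepsilon$. The
game defined by this $O$ has the required properties.\qed

\section{Proof of Proposition~\ref{prop_free}}\label{app_free}

Let $\varepsilon=r_{2^{J-1}}$, and note that $2^{J-1}=K/(4J+2)$. Let $u$ denote
the current value of $\EE s_k$. We always have $u\le R^2$, and a step of size
$\gamma$ replaces $u$ by at most
\[
\Phi_\gamma(u)=u-\gamma(2\Gamma(u)-\gamma)\psi(u).
\]
Define $U(\gamma)=\max\{s\in[0,R^2]:s\le\varepsilon\text{ or }\Gamma(s)\le\gamma\}$.
Steps of size $\gamma$ preserve the bound $u\le U(\gamma)$. This is clear if
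$U(\gamma)=R^2$. Otherwise $\Gamma(U(\gamma))\ge\gamma$, and so
$\Phi_\gamma(u)\le\Phi_\gamma(U(\gamma))\le U(\gamma)$.

While $U(\gamma)<u\le U(2\gamma)$, we have $u>\varepsilon$ and
$\gamma<\Gamma(u)\le2\gamma$. Each step then lowers $u$ by at least
$\frac34\varphi(u)^2/\psi(u)$, and so raises $T(u)$ by at least $3/4$. By
Corollary~\ref{cor}, this lasts at most
$\frac43T(\varepsilon)+1=(\frac23+o(1))2^J$ steps. In the first stage, where
$\gamma=1$, we may also have $u>U(2)$. Then $\Gamma(u)>2$ and each step lowers
$u$ by at least $3\sigma^2$, which lasts at most $R^2/(3\sigma^2)$ steps.

Hence, for large $J$ and by induction over the stages, the stage with step
$\gamma$ ends with $u\le U(\gamma)$. By Lemma~\ref{lem_rec},
$\Gamma(\varepsilon)\ge(1/\gamma_0^*+\ell2^{J-1})^{-1}>2^{-2J}$ for large $J$.
Thus $U(2^{-2J})=\varepsilon$, which proves the claim.\qed

\end{document}
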